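# On Kirszbraun's Extension Theorem in p-Uniformly Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that every $L$-Lipschitz mapping from a subset of a 2-uniformly smooth normed space with constant $\sigma$ into a complete 2-uniformly convex metric space with any parameter $c>0$ extends to the whole space with constant $\sqrt{2\sigma/c}\,L$. The factor is optimal for every $\sigma\ge1$ and $0<c\le2$. Neither Busemann convexity nor a Lipschitz barycenter is assumed. In particular, Lipschitz mappings from subsets of $L^q$ into $L^s$, $1<s\le2\le q<\infty$, extend with loss at most $\sqrt{(q-1)/(s-1)}$, as conjectured by Naor, Peres, Schramm and Sheffield. For complete $p$-uniformly convex targets, the same proof extends $(r/p)$-Hölder mappings from subsets of $r$-uniformly smooth spaces. For these targets we also prove Ball's extension theorem for domains of Markov type $p$, provided that the range is relatively compact or the target is proper.

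**MSC:** 54C20; 46B20; 47H09; 53C23

**Keywords:** $p$-uniformly convex metric spaces; Lipschitz extension; resolvent; uniform smoothness; Markov type

## 1. Introduction

Let $p>1$ and $c>0$. Following Naor and Silberman [18], a geodesic space $(X,d)$ is called *$p$-uniformly convex with parameter $c$* if

$$d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2\,t(1-t)d(x,y)^p\tag{1.1}$$

for all $v,x,y\in X$ and $t\in[0,1]$. These spaces include CAT(0) spaces, CAT(1) spaces of diameter less than $\pi/2$ [19], and reflexive Lebesgue spaces.

Izuchukwu, Ogwo and Mewomo [7] studied a Halpern-type proximal point algorithm in this setting. Their analysis rests on two Lipschitz estimates: resolvents are nonexpansive, and moving towards an anchor along geodesics is a contraction. Both are obtained for $c\ge2$, and [7, Remark 2.14] identifies the parameter $c$ as an obstacle to a general theory. As Remark 2.6 below shows, $c\ge2$ holds only in CAT(0) spaces. So one has to ask which Lipschitz constructions survive when $c<2$, and at what cost.

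The extension problem is a basic test. In Hilbert space, Minty's theorem that maximal monotone operators have everywhere defined resolvents is equivalent to Kirszbraun's theorem that nonexpansive mappings have nonexpansive extensions [9, 15, 22]. Lang and Schroeder [12] proved Kirszbraun's theorem for complete CAT(0) targets, which is the case $p=c=2$. For linear targets, the work of Ball [3] and of Naor, Peres, Schramm and Sheffield [17] gives the following result. The smoothness constant $\sigma$ is defined in Section 2.

**Theorem 1.1.** [3, 17] *Let $E$ be a 2-uniformly smooth Banach space with constant $\sigma$, and let $X$ be a Banach space that is 2-uniformly convex with parameter $c$. Every $L$-Lipschitz mapping from a subset of $E$ into $X$ extends to $E$ with constant $24\sqrt{2\sigma/c}\,L$.*

For $E=L^q$ and $X=L^s$ with $1<s\le2\le q<\infty$, the loss is $24\sqrt{(q-1)/(s-1)}$. It was conjectured in [17] that the factor 24 can be removed here, which would make Kirszbraun's theorem the case $q=s=2$. Naor [16] treated Hölder mappings between Lebesgue spaces. Extension from Hilbert space into $\ell_1$, which is not uniformly convex, was recently obtained in [21]. For nonlinear targets, Mendel and Naor proved the following theorem.

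**Theorem 1.2.** [14] *Let $M$ have Markov type $p$ and let $X$ have metric Markov cotype $p$. Assume also that $X$ has a barycenter map that is Lipschitz for the $p$-Wasserstein distance. Then Lipschitz mappings from subsets of $M$ into $X$ extend to finite subsets of $M$, with a loss depending only on the constants in these three hypotheses.*

The barycenter is used to average different extensions. Inequality (1.1) offers no evident substitute, because it controls the distance from only one point $v$ at a time. The distance between two moving points need not be convex, as a small spherical cap shows.

In this paper, we show that (1.1) alone suffices.

* For every complete 2-uniformly convex metric space $X$, Theorem 1.1 holds with 1 in place of 24, and no smaller factor is possible. This proves the conjecture of [17]. A Hölder version holds for all $p$ (Theorem 3.4).
* For every complete $p$-uniformly convex target, the conclusion of Theorem 1.2 holds without the cotype and barycenter hypotheses. The extension exists on all of $M$ if the range is relatively compact or $X$ is proper (Theorem 3.10).

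The first proof uses no Markov chains. It selects each value of the extension by a minimization problem, which for Hilbert domains can be written as one proximal step. Convex-analytic proofs of Kirszbraun's theorem between Hilbert spaces were given in [1, 22], and our semiconcave majorants are related to the envelopes in [2, 13]. The second proof keeps Ball's Markov chain estimate, but replaces his separation argument by Brouwer's theorem.

Section 2 collects the preliminaries and states the main theorem. Section 3 contains the proofs and consequences. Section 4 gives examples, including the proof of optimality, and Section 5 concludes.

## 2. Preliminaries

Throughout, $X$ has at least two points, normed spaces are real, and
$$\kappa:=c/2.$$

### 2.1. Geometry of Geodesic Metric Spaces and Normed Spaces

A $p$-uniformly convex space is uniquely geodesic. We write $(1-t)x\oplus ty$ for the point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $x$. A metric space is *proper* if its closed balls are compact. A mapping $f$ from a metric space $(M,\rho)$ to $X$ is *$\alpha$-Hölder with constant $L$* if $d(f(x),f(x'))\le L\rho(x,x')^\alpha$ for all $x,x'$.

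**Definition 2.1.** Let $1\le r\le2$. A normed space $E$ is *$r$-uniformly smooth with constant $\sigma$* if

$$(1-t)\|z-t\xi\|^r+t\|z+(1-t)\xi\|^r\le\|z\|^r+\sigma t(1-t)\|\xi\|^r\tag{2.1}$$

for all $z,\xi\in E$ and $t\in[0,1]$.

Every normed space satisfies (2.1) with $r=1$ and $\sigma=2$. Hilbert spaces satisfy it with $r=2$ and $\sigma=1$. For $1<r\le2$, a Banach space satisfies it for some $\sigma$ exactly when its modulus of smoothness has power type $r$ [24].

**Lemma 2.2.** [4] *For $2\le q<\infty$, the space $L^q$ and the Schatten class $S_q$ are 2-uniformly smooth with $\sigma=q-1$. For $1<s\le2$, the spaces $L^s$ and $S_s$ are 2-uniformly convex with $c=2(s-1)$.*

The inequalities in [4] give the case $t=1/2$. The general case follows because a continuous midpoint convex function on a line is convex.

**Definition 2.3.** [3] A metric space $(M,\rho)$ has *Markov type $p$ with constant $m\ge1$* if

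$$\sum_{i,j}D_i(P^n)_{ij}\,\rho(x_i,x_j)^p\le m^p\,n\sum_{i,j}D_iP_{ij}\,\rho(x_i,x_j)^p$$

for all $n\ge1$, all finite families $(x_i)$ in $M$, all weights $D_i>0$, and all stochastic matrices $P$ with $D_iP_{ij}=D_jP_{ji}$.

Trees, hyperbolic groups [17], planar graphs [6] and Alexandrov spaces of nonnegative curvature [20] have Markov type 2.

### 2.2. Convex Functions

In the next two standard lemmas (compare [10, 18]), $X$ is complete and $p$-uniformly convex with parameter $c$.

**Lemma 2.4.** *Let $\phi:X\to(-\infty,\infty]$ be proper, lower semicontinuous and bounded below. Suppose that for all $x,y\in X$ and $t\in(0,1)$,*
$$\phi((1-t)x\oplus ty)\le(1-t)\phi(x)+t\phi(y)-\kappa t(1-t)d(x,y)^p.$$
*Then $\phi$ has a unique minimizer $b$, and*
$$\phi(y)\ge\phi(b)+\kappa\,d(b,y)^p\qquad\forall y\in X.\tag{2.2}$$

*Proof.* The case $t=1/2$ shows that minimizing sequences are Cauchy, so a minimizer $b$ exists. Take $x=b$, bound the left side below by $\phi(b)$, divide by $t$ and let $t\to0$. ∎

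Let $K\subset X$ be compact, and let $\mathcal P(K)$ be the weakly compact set of Borel probability measures on $K$. For $\mu\in\mathcal P(K)$, Lemma 2.4 applies to $\phi_\mu(y)=\int d(y,x)^p\,d\mu(x)$. We denote its minimizer by $b(\mu)$.

**Lemma 2.5.** *The mapping $b:\mathcal P(K)\to X$ is continuous. In particular, $b(\mathcal P(K))$ is compact.*

*Proof.* Since $\min\phi_\mu\le(\operatorname{diam}K)^p$, the range of $b$ lies in a bounded set $B$. The functions $d(y,\cdot)^p$, $y\in B$, are uniformly bounded and equicontinuous on $K$. So $\mu_n\to\mu$ weakly implies $\delta_n:=\sup_B|\phi_{\mu_n}-\phi_\mu|\to0$. By (2.2), $\kappa\,d(b(\mu_n),b(\mu))^p\le2\delta_n$. ∎

### 2.3. Some Remarks on the Parameter c

**Remark 2.6.** Inequality (1.1) forces $p\ge2$ and $c\le2^{3-p}$. For the second bound, take $t=1/2$ and let $v$ be the midpoint of $x\ne y$. For the first, place $v,x,y$ at positions $0,\ell-h,\ell+h$ on one geodesic. This gives
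$$\tfrac c8(2h)^p\le\tfrac12\big((\ell-h)^p+(\ell+h)^p\big)-\ell^p=O(h^2)\quad(h\to0).$$
Thus $c\ge2$ implies $p=c=2$, and then (1.1) is the CAT(0) inequality.

Our main theorem holds for all admissible $p$ and $c$.

**Theorem 2.7.** *Let $X$ be a complete $p$-uniformly convex metric space with parameter $c>0$, and let $E$ be an $r$-uniformly smooth normed space with constant $\sigma$. Every $(r/p)$-Hölder mapping with constant $L$ from a nonempty subset of $E$ into $X$ has an $(r/p)$-Hölder extension to $E$ with constant $(2\sigma/c)^{1/p}L$.*

The exponent $r/p$ cannot be increased in general, as Naor [16] showed for mappings from $L^r$ to $L^p$ with $1<r\le2\le p$.

## 3. Main Results

Let $X$ and $E$ be as in Theorem 2.7, and let $f:A\to X$ be the given mapping. The case $L=0$ is trivial. Otherwise we multiply the norm of $E$ by $L^{p/r}$, which preserves (2.1), and so assume that

$$d(f(a),f(a'))^p\le\|a-a'\|^r\qquad\forall a,a'\in A.\tag{3.1}$$

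Put $\beta=2^{r-1}$. We call a pair $(y,g)$, with $y\in X$ and $g:E\to\mathbb R$, *admissible* if

$$(1-t)g(z-t\xi)+t\,g(z+(1-t)\xi)\le g(z)+\beta\sigma t(1-t)\|\xi\|^r,\tag{3.2}$$

$$g(z)\ge d(y,f(a))^p-\beta\|z-a\|^r\tag{3.3}$$

for all $z,\xi\in E$, $t\in[0,1]$ and $a\in A$. Define

$$V(x)=\inf\{g(x):(y,g)\text{ is admissible}\}.$$

The value of the extension at $x$ will be the limit of the points $y$ along a minimizing sequence for $V(x)$.

**Lemma 3.1.** *For every $a\in A$, the pair $(f(a),\beta\|\cdot-a\|^r)$ is admissible, and $|V(x)|\le\beta\|x-a\|^r$ for all $x\in E$. In particular, $V$ is finite and vanishes on $A$.*

*Proof.* Condition (3.2) follows from (2.1). For $a'\in A$ and $z\in E$, we obtain from (3.1) and the convexity of $u\mapsto u^r$ that
$$d(f(a),f(a'))^p\le\|a-a'\|^r\le\beta\|z-a\|^r+\beta\|z-a'\|^r.$$
This is (3.3). Hence $V(x)\le\beta\|x-a\|^r$. The lower bound on $V$ follows from (3.3). ∎

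**Lemma 3.2.** *Let $(y_0,g_0)$ and $(y_1,g_1)$ be admissible, and let $t\in[0,1]$ and $\xi\in E$. Put*
$$Q=\beta\sigma\|\xi\|^r-\kappa\,d(y_0,y_1)^p,\qquad y=(1-t)y_0\oplus ty_1,$$
$$g(z)=(1-t)g_0(z-t\xi)+t\,g_1(z+(1-t)\xi)+t(1-t)Q.$$
*Then $(y,g)$ is admissible.*

*Proof.* The class of functions satisfying (3.2) is closed under translations, convex combinations and addition of constants. So $g$ belongs to it.

Let $a\in A$. Applying (3.3) to both pairs, we obtain
$$\begin{aligned}g(z)\ge{}&\Big[(1-t)d(y_0,f(a))^p+t\,d(y_1,f(a))^p-\kappa t(1-t)d(y_0,y_1)^p\Big]\\&-\beta\Big[(1-t)\|z-a-t\xi\|^r+t\|z-a+(1-t)\xi\|^r-\sigma t(1-t)\|\xi\|^r\Big].\end{aligned}$$
By (1.1), the first bracket is at least $d(y,f(a))^p$. By (2.1), the second is at most $\|z-a\|^r$. This proves (3.3). ∎

**Lemma 3.3.** *Let $(y_0,g_0)$ and $(y_1,g_1)$ be admissible, and let $x_0,x_1\in E$ and $t\in(0,1)$. Then*

$$\kappa\,d(y_0,y_1)^p\le\frac{\sigma\|x_0-x_1\|^r}{(1-t)^r}+\frac{\big(g_0(x_0)-V(x_0)\big)+\big(g_1(x_1)-V(x_1)\big)}{2t(1-t)}.\tag{3.4}$$

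*Proof.* Choose $\xi=(x_1-x_0)/(2(1-t))$, so that

$$x_0+(1-t)\xi=x_1-(1-t)\xi.\tag{3.5}$$

Apply Lemma 3.2 and evaluate the resulting function at $x_0$. Then apply it with the two pairs interchanged and with $-\xi$ in place of $\xi$, and evaluate at $x_1$. The number $Q$ is the same in both cases, and we get
$$V(x_0)\le(1-t)g_0(x_0-t\xi)+t\,g_1(x_0+(1-t)\xi)+t(1-t)Q,$$
$$V(x_1)\le(1-t)g_1(x_1+t\xi)+t\,g_0(x_1-(1-t)\xi)+t(1-t)Q.$$
We add these inequalities and use (3.5) to exchange the arguments of the two middle terms:
$$\begin{aligned}V(x_0)+V(x_1)\le{}&\big[(1-t)g_0(x_0-t\xi)+t\,g_0(x_0+(1-t)\xi)\big]\\&+\big[(1-t)g_1(x_1+t\xi)+t\,g_1(x_1-(1-t)\xi)\big]+2t(1-t)Q.\end{aligned}$$
Now apply (3.2) to $g_0$ at $(x_0,\xi)$ and to $g_1$ at $(x_1,-\xi)$. This yields
$$V(x_0)+V(x_1)\le g_0(x_0)+g_1(x_1)+2t(1-t)\big[2\beta\sigma\|\xi\|^r-\kappa\,d(y_0,y_1)^p\big].$$
Since $2\beta\|\xi\|^r=\|x_0-x_1\|^r/(1-t)^r$, this is (3.4). ∎

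We now restate and prove Theorem 2.7.

**Theorem 3.4.** *Let $X$ be a complete $p$-uniformly convex metric space with parameter $c>0$, and let $E$ be an $r$-uniformly smooth normed space with constant $\sigma$. Let $\emptyset\ne A\subset E$, and let $f:A\to X$ be $(r/p)$-Hölder with constant $L$. Then there is $F:E\to X$ with $F|_A=f$ and*

$$d(F(x_0),F(x_1))\le\Big(\frac{2\sigma}{c}\Big)^{1/p}L\,\|x_0-x_1\|^{r/p}\qquad\forall x_0,x_1\in E.$$

*Proof.* Assume the normalization (3.1). Fix $x\in E$ and choose admissible pairs $(y_n,g_n)$ with $g_n(x)\to V(x)$. Lemma 3.3, with $x_0=x_1=x$ and $t=1/2$, gives
$$\kappa\,d(y_n,y_k)^p\le2\big(g_n(x)-V(x)\big)+2\big(g_k(x)-V(x)\big).$$
So $\{y_n\}$ is Cauchy. The same estimate shows that its limit does not depend on the minimizing sequence. We call this limit $F(x)$.

If $x=a\in A$, then by Lemma 3.1 the constant sequence $(f(a),\beta\|\cdot-a\|^r)$ is minimizing. Hence $F(a)=f(a)$.

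Finally, fix $x_0,x_1\in E$ and $t\in(0,1)$, and apply (3.4) along minimizing sequences for $x_0$ and $x_1$. In the limit,
$$\kappa\,d(F(x_0),F(x_1))^p\le\sigma(1-t)^{-r}\|x_0-x_1\|^r.$$
Letting $t\to0$ completes the proof. ∎

The case $p=r=2$ and Lemma 2.2 give the conjecture of [17], together with its analogue for Schatten classes.

**Corollary 3.5.** *Let $1<s\le2\le q<\infty$. Every $L$-Lipschitz mapping from a subset of $L^q$ or $S_q$ into $L^s$ or $S_s$ extends to the whole space with constant*
$$\sqrt{\frac{q-1}{s-1}}\;L.$$

**Corollary 3.6.** *Let $X$ be a complete $p$-uniformly convex metric space with parameter $c>0$. Let $f$ be an $\alpha$-Hölder mapping with constant $L$ from a subset of a metric space $(M,\rho)$ into $X$.*

*(i) If $M$ is a Hilbert space and $0<\alpha\le2/p$, then $f$ has an $\alpha$-Hölder extension to $M$ with constant $(2/c)^{1/p}L$.*

*(ii) If $M$ is arbitrary and $0<\alpha\le1/p$, then $f$ has an $\alpha$-Hölder extension to $M$ with constant $(4/c)^{1/p}L$.*

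*Proof.* In (i), the space $(M,\rho^{\alpha p/2})$ embeds isometrically in a Hilbert space by Schoenberg's theorem [23], and we use $r=2$, $\sigma=1$. In (ii), the metric space $(M,\rho^{\alpha p})$ embeds isometrically in $\ell_\infty(M)$, and we use $r=1$, $\sigma=2$. ∎

Part (iii) of the next corollary is a Lipschitz substitute, in finite dimension, for the geodesic contraction used in [7, Lemma 3.2].

**Corollary 3.7.** *Let $X$ be a complete 2-uniformly convex metric space with parameter $c>0$.*

*(i) For every $n$, each $L$-Lipschitz mapping from the unit sphere of Euclidean $\mathbb R^{n+1}$ into $X$ extends to the unit ball with constant $\sqrt{2/c}\,L$.*

*(ii) Each closed curve of length $\ell$ in $X$ bounds a Lipschitz disc of area at most $\pi\ell^2/(8c)$.*

*(iii) If $X$ has finite Nagata dimension, for instance if $X$ is doubling, then $X$ is an absolute Lipschitz retract. Moreover, there are $C<\infty$ and $\gamma:X\times X\times[0,1]\to X$ such that $\gamma(x,y,\cdot)$ is a $Cd(x,y)$-Lipschitz path from $x$ to $y$ and*
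$$d(\gamma(x,y,t),\gamma(x',y',t))\le C\big((1-t)d(x,x')+t\,d(y,y')\big).$$

*Proof.* Part (i) is a case of Theorem 3.4.

For (ii), the constant speed parametrization on the unit circle is $(\ell/4)$-Lipschitz for the Euclidean distance. Its extension has parametrized Hausdorff area at most $\pi(2/c)(\ell/4)^2$.

For (iii), Lang and Schlichenmaier [11] proved that a complete metric space of Nagata dimension at most $n$ is an absolute Lipschitz retract if it is Lipschitz $n$-connected. Lipschitz connectedness holds by (i). Embed $X$ isometrically in $\ell_\infty(X)$, let $R$ be a Lipschitz retraction onto $X$, and put $\gamma(x,y,t)=R((1-t)x+ty)$. ∎

We now turn to nonlinear domains. In Lemmas 3.8 and 3.9, $X$ is complete and $p$-uniformly convex with parameter $c$, and $(M,\rho)$ has Markov type $p$ with constant $m$. We fix disjoint nonempty finite sets $A,U\subset M$ and a 1-Lipschitz mapping $f:A\to X$.

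Let $\mathcal E$ be the set of two-point subsets of $A\cup U$ that meet $U$. Given weights $w_{ij}=w_{ji}>0$ for $\{i,j\}\in\mathcal E$, define the harmonic measures $\mu_i$ on $A$ by

$$\mu_a=\delta_a\quad(a\in A),\qquad\sum_{j\ne i}w_{ij}(\mu_j-\mu_i)=0\quad(i\in U).\tag{3.6}$$

**Lemma 3.8.** *System (3.6) has a unique solution, and it consists of probability measures. The points $y_i=b(f_*\mu_i)$ depend continuously on $w$, satisfy $y_a=f(a)$ for $a\in A$, and obey*

$$\kappa\sum_{\{i,j\}\in\mathcal E}w_{ij}\,d(y_i,y_j)^p\le2\cdot3^{p-1}m^p\sum_{\{i,j\}\in\mathcal E}w_{ij}\,\rho(i,j)^p.\tag{3.7}$$

*Proof.* For $i\in U$, put
$$D_i=\sum_{a\in A}w_{ia},\qquad\nu_i=D_i^{-1}\sum_{a\in A}w_{ia}\delta_a.$$
For small $\theta>0$, there is a stochastic matrix $P$ on $U$ with off-diagonal entries $P_{ij}=\theta w_{ij}/D_i$. It satisfies $D_iP_{ij}=D_jP_{ji}$.

On $U$, system (3.6) reads $((1+\theta)I-P)\mu=\theta\nu$. Its unique solution is $\mu=W\nu$, where
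$$W=\sum_{n\ge0}\theta(1+\theta)^{-n-1}P^n.$$
The coefficients of this series form a probability distribution with mean $1/\theta$. So $W$ is stochastic, $D_iW_{ij}$ is symmetric, and Definition 2.3 gives

$$\sum_{i,j\in U}D_iW_{ij}\,\rho(i,j)^p\le2m^p\sum_{\{i,j\}\subset U}w_{ij}\,\rho(i,j)^p.\tag{3.8}$$

The solution of a nonsingular linear system depends continuously on its coefficients. By Lemma 2.5, the points $y_i$ therefore depend continuously on $w$.

Write $\phi_i=\phi_{f_*\mu_i}$ and $v_i=\phi_i(y_i)$. For $a\in A$ we have $y_a=f(a)$ and $v_a=0$. For $i\in U$, we obtain from (3.6) and (2.2) that
$$\sum_{j\ne i}w_{ij}v_i=\sum_{j\ne i}w_{ij}\phi_j(y_i)\ge\sum_{j\ne i}w_{ij}\big(v_j+\kappa\,d(y_i,y_j)^p\big).$$
Sum over $i\in U$. The terms $w_{ij}(v_i-v_j)$ with $i,j\in U$ cancel, and hence

$$\kappa\sum_{\{i,j\}\in\mathcal E}w_{ij}\,d(y_i,y_j)^p\le\sum_{i\in U}D_iv_i.\tag{3.9}$$

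For each $a\in A$ we have $v_i\le\phi_i(f(a))\le\sum_{a'}\mu_i(a')\rho(a,a')^p$. Average this over $a$ with respect to $\nu_i$, and use the triangle inequality along $a,i,j,a'$. We get
$$\begin{aligned}\sum_{i\in U}D_iv_i&\le\sum_{i,j\in U}D_iW_{ij}\sum_{a,a'\in A}\nu_i(a)\nu_j(a')\rho(a,a')^p\\&\le3^{p-1}\Big(2\sum_{i\in U,\,a\in A}w_{ia}\,\rho(i,a)^p+\sum_{i,j\in U}D_iW_{ij}\,\rho(i,j)^p\Big).\end{aligned}$$
Together with (3.8), (3.9) and $m\ge1$, this proves (3.7). ∎

Inequality (3.7) bounds a weighted average of the stretching of pairs. Ball [3] and Mendel and Naor [14] pass to a bound for every pair by averaging extensions. We use continuity in the weights instead.

**Lemma 3.9.** *The mapping $f$ has a $3m\kappa^{-1/p}$-Lipschitz extension to $A\cup U$ with values in $b(\mathcal P(f(A)))$.*

*Proof.* Let $\Sigma$ be the simplex of probability vectors on $\mathcal E$, and put $\varepsilon=1/(2|\mathcal E|)$. For $\lambda\in\Sigma$, apply Lemma 3.8 with $w_{ij}=(\lambda_{ij}+\varepsilon)/\rho(i,j)^p$, and set
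$$R_{ij}(\lambda)=\frac{d(y_i,y_j)^p}{\rho(i,j)^p}.$$
The mapping $R:\Sigma\to\mathbb R^{\mathcal E}$ is continuous and nonnegative. Since $\sum_{\mathcal E}(\lambda_{ij}+\varepsilon)=3/2$, inequality (3.7) gives
$$\langle R(\lambda),\lambda\rangle\le(3m)^p/\kappa\qquad\forall\lambda\in\Sigma.$$

Let $\Pi$ be the Euclidean projection onto $\Sigma$. By Brouwer's theorem, there is $\lambda\in\Sigma$ with $\lambda=\Pi(\lambda+R(\lambda))$. This means that $\langle R(\lambda),\lambda'-\lambda\rangle\le0$ for all $\lambda'\in\Sigma$. Taking for $\lambda'$ the vertices of $\Sigma$, we obtain $R_{ij}(\lambda)\le(3m)^p/\kappa$ for all $\{i,j\}\in\mathcal E$. Pairs in $A$ satisfy the same bound, because $\kappa\le1$ by Remark 2.6. So $i\mapsto y_i$ is the required extension. ∎

**Theorem 3.10.** *Let $X$ be a complete $p$-uniformly convex metric space with parameter $c>0$, and let $M$ have Markov type $p$ with constant $m$. Let $\emptyset\ne A\subset M$, and let $f:A\to X$ be $L$-Lipschitz. If $f(A)$ is relatively compact, or if $X$ is proper, then $f$ extends to $M$ with Lipschitz constant $3m(2/c)^{1/p}L$.*

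*Proof.* After rescaling $\rho$, we may take $L=1$. Put $C=3m\kappa^{-1/p}$ and fix $a_0\in A$. For $x\in M$, define a compact set $K_x\subset X$ as follows. In the first case, $K_x=b(\mathcal P(\overline{f(A)}))$, which is compact by Lemma 2.5. In the second case, $K_x$ is the closed ball of radius $C\rho(x,a_0)$ about $f(a_0)$.

For each finite set $N\subset M$ containing $a_0$, consider the mappings in $\prod_{x\in M}K_x$ that agree with $f$ on $N\cap A$ and are $C$-Lipschitz on $N$. They form a closed set, which is nonempty by Lemma 3.9 (or trivially, if $N\subset A$). These sets decrease as $N$ grows. By Tychonoff's theorem they have a common element, which is the required extension. ∎

## 4. Examples

In this section, $|\cdot|$ denotes a Hilbert norm and $|\cdot|_\infty$ the supremum norm.

**Example 4.1** (Optimality). *For every $\sigma\ge1$ and $0<c\le2$, the factor $\sqrt{2\sigma/c}$ in Theorem 3.4 with $p=r=2$ cannot be lowered.* The argument combines a net with averaging, in the tradition of [8, 16].

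For $\tau\ge1$, define a norm on $\ell_2$ by
$$N_\tau(x)^2=|x|^2+(\tau-1)|x|_\infty^2.$$
Then $|x|\le N_\tau(x)\le\sqrt\tau\,|x|$ and $\sqrt\tau\,|x|_\infty\le N_\tau(x)$.

Let $X=(\ell_2,N_{1/\kappa})$. The function $N_{1/\kappa}^2-|\cdot|^2$ is convex, and $|h|^2\ge\kappa N_{1/\kappa}(h)^2$. So $X$ is 2-uniformly convex with parameter $c=2\kappa$.

Let $E$ be $\ell_2$ with the norm $\|\cdot\|$ dual to $N_\sigma$. Then
$$|x|/\sqrt\sigma\le\|x\|\le|x|,\qquad\|e_i\|\le1/\sqrt\sigma,\qquad|x|^2\le\|x\|\,N_\sigma(x).$$
Moreover,
$$|x|^2-\|x\|^2=\inf_\eta\big\{|x-\eta|^2+(\sigma-1)|\eta|_\infty^2\big\}$$
is a convex function of $x$. Hence the left side of (2.1), with $r=2$, is at most $\|z\|^2+t(1-t)|\xi|^2$. Since $|\xi|^2\le\sigma\|\xi\|^2$, the space $E$ is 2-uniformly smooth with constant $\sigma$.

Let $n=k^2$ and $\Omega=\{-1,1\}^n\subset\ell_2$. Choose a maximal set $A\subset\Omega$ whose distinct points differ in at least $k$ coordinates, and let $f:A\to X$ be the identity. If $h$ is the difference of two distinct points of $A$, then $|h|_\infty^2\le|h|^2/k$. So the Lipschitz constant of $f$ is at most
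$$\max_h\frac{N_{1/\kappa}(h)N_\sigma(h)}{|h|^2}\le\sqrt{\Big(1+\frac{\kappa^{-1}-1}{k}\Big)\Big(1+\frac{\sigma-1}{k}\Big)},$$
which tends to 1 as $k\to\infty$.

Let $F$ be a $\Lambda$-Lipschitz extension of $f$ to $\Omega$. By maximality, every $x\in\Omega$ is within Euclidean distance $2\sqrt k$ of $A$. Therefore $|F(x)-x|\le2(\Lambda+1)\sqrt k$, and
$$\langle F(x),x\rangle\ge n-2(\Lambda+1)\sqrt{kn}.$$
On the other hand, if $x,x'\in\Omega$ differ only in coordinate $i$, then
$$|F_i(x)-F_i(x')|\le\sqrt\kappa\,\Lambda\|2e_i\|\le2\Lambda\sqrt{\kappa/\sigma}.$$
So the average of $x_iF_i(x)$ over $\Omega$ is at most $\Lambda\sqrt{\kappa/\sigma}$. Summing over $i\le n$ and comparing the two estimates, we find
$$\Lambda\sqrt{\kappa/\sigma}\ge1-2(\Lambda+1)/\sqrt k.$$
Thus $\Lambda\ge\sqrt{2\sigma/c}-o(1)$ as $k\to\infty$, which proves the claim.

**Example 4.2** (Extension by one proximal step). Let $E=H$ be a Hilbert space, and let $f$ satisfy (3.1) with $r=2$. In the spirit of the Fitzpatrick function used in [22], define a convex function on $H\times X$ by
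$$\psi(z,y)=\sup_{a\in A}\big\{d(y,f(a))^p+2\langle z,a\rangle-|a|^2\big\}.$$
An extension with the constant of Theorem 3.4 is given by a resolvent step in the first variable:
$$(z_x,F(x))=\operatorname*{argmin}_{(z,y)\in H\times X}G_x(z,y),\qquad G_x(z,y)=\psi(z,y)+|z-2x|^2.$$

Indeed, $G_x$ is proper, lower semicontinuous and bounded below. The proof of Lemma 2.4 shows that it has a unique minimizer, and that
$$G_x(z,y)\ge\min G_x+|z-z_x|^2+\kappa\,d(y,F(x))^p.$$
Write this for $x$ at the minimizer of $G_{x'}$, and for $x'$ at the minimizer of $G_x$. Adding the two inequalities gives
$$\kappa\,d(F(x),F(x'))^p\le2\langle z_x-z_{x'},x-x'\rangle-|z_x-z_{x'}|^2\le|x-x'|^2.$$
For $a\in A$, we have $G_a(z,y)\ge d(y,f(a))^p+|z-a|^2+2|a|^2$, while $G_a(a,f(a))=2|a|^2$ by (3.1). Hence $F(a)=f(a)$.

**Example 4.3** (Positive definite matrices). Let $\mathbf P(n)$ be the space of positive definite $n\times n$ matrices with the Schatten metric $d_s(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_s$, as in [7, Example 4.2], and let $1<s\le2$.

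Congruences are isometries. So, to check (1.1), we may assume that $x=e^{-tY}$ and $y=e^{(1-t)Y}$, with intermediate point $I$. For $v=e^Z$ we have $d_s(v,I)=\|Z\|_s$, and the exponential metric increasing property [5] gives
$$d_s(v,x)\ge\|Z+tY\|_s,\qquad d_s(v,y)\ge\|Z-(1-t)Y\|_s.$$
Since $d_s(x,y)=\|Y\|_s$, Lemma 2.2 yields (1.1) with $p=2$ and $c=2(s-1)$. Thus Lipschitz mappings from subsets of $L^q$, $2\le q<\infty$, into $(\mathbf P(n),d_s)$ extend with loss at most $\sqrt{(q-1)/(s-1)}$, for every $n$.

## 5. Conclusion

For Lipschitz extension from 2-uniformly smooth spaces into complete 2-uniformly convex metric spaces, the exact worst-case loss is $\sqrt{2\sigma/c}$. So the parameter $c$ affects the constant, but never prevents extension. The result contains Kirszbraun's theorem and removes the factor 24 from the theorem of Ball and of Naor, Peres, Schramm and Sheffield. It also gives a quadratic isoperimetric inequality in all these targets.

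Optimality has been proved for $p=r=2$, over the class of all spaces with given constants. It is not claimed for the particular pair $(L^q,L^s)$. We do not know whether the compactness assumptions in Theorem 3.10 can be removed. The results concern Lipschitz constructions, and do not assert convergence of the algorithm of [7] for $c<2$.
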